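# Regionalized Assortment Planning for Multiple Chain Stores: A Short Proof of Strong NP-Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract** In the regionalized assortment planning problem (APP), a retailer fills stores of equal capacity with a common assortment, which all stores carry, and with local assortments, which are chosen store by store. Corsten, Hopf, Kasper, and Thielen showed that maximizing the total profit is strongly NP-hard.

We give a short proof of this theorem by a direct reduction from Vertex Cover. The products are the vertices and the stores are the edges. No auxiliary products, auxiliary stores, or large constants are needed, and a single count determines the optimum profit. The proof shows that hardness persists when all local profits are 0 or 1, all products have the same common profit, and every store has room for all products but one.

## 1 Introduction

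A retail chain can list a product centrally, so that every store carries it, or leave the decision to the individual stores. Central listing can be more profitable, but it takes up space in stores that would do better with another product. The regionalized assortment planning problem (APP) of Corsten et al. [2] asks for the best combination of the two options.

In this paper, we give a simple explanation of why this problem is hard: choosing the common assortment can amount to choosing a minimum vertex cover of a graph.

### 1.1 Previous Work

Strong NP-hardness of the APP is proved in [2, Theorem 2] by a reduction from SAT. The construction uses two items per variable, a special item, three kinds of bins, and two large constants. Its analysis first establishes the position of the special item and the size of the common assortment, and then extracts a truth assignment.

The same problem occurs in two-stage stochastic optimization, where the stores become equally likely scenarios and the common assortment becomes the first-stage decision. In [5], He, Ahmed, and Nemhauser call it the *sell or hold problem* and prove NP-hardness. Du [3] studies the case in which each asset takes only a few values. Zhou et al. [8] give an efficient polynomial-time approximation scheme and rule out a fully polynomial one unless P = NP. For a cost minimization version, Goerigk et al. [4, Theorem 7] derive strong NP-hardness from a Set Cover reduction that Kasperski and Zieliński [7, Theorem 6] designed for a robust variant. Converting costs into profits gives another route to the theorem.

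The closest predecessors of our argument are [5] and [3]. As we recall them, both use a capacity that is one less than the number of items. The reduction in [5] starts from uncapacitated facility location, and the one in [3] from domination in regular graphs. We have not checked this description against the originals, nor compared our proof with the hardness proof in the appendix of [8]. We claim no novelty for this choice of capacity. Representing vertices by facilities and edges by clients is also standard (see [1]).

### 1.2 Our Contribution

The theorem is known, and our contribution is the proof. We choose the profits so that, measured against a profit of one per slot, a packing loses one unit for each common item and one unit for each edge that the common items leave uncovered. The smallest possible loss is then the vertex cover number.

One formula applies to every common assortment, so no gadgets or forcing arguments are needed. The proof also requires no intermediate problem, no regularity of the graph, and no conversion of costs into profits. The only result it uses is the NP-completeness of Vertex Cover.

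## 2 Formulation of the APP as an Integer Program

We use the model of [2]. An instance has $n$ items (products) of unit size and $m$ bins (stores) with $K$ slots each. Item $j$ has a *common profit* $w_j\ge 0$ and, for each bin $k$, a *local profit* $v_{jk}\ge 0$. The problem is

$$
\begin{array}{lll}
\textbf{maximize} & \displaystyle\sum_{j} w_jx_j+\sum_{j}\sum_{k} v_{jk}y_{jk} & \\[2mm]
\textbf{subject to} & \displaystyle\sum_{j}(x_j+y_{jk})\le K & \text{for all } k,\\[2mm]
& x_j+y_{jk}\le 1 & \text{for all } j,k,\\[1mm]
& x_j,\,y_{jk}\in\{0,1\} & \text{for all } j,k.
\end{array}
$$

In words, we choose a *common assortment* $C=\{j: x_j=1\}$ with $|C|\le K$. Each bin then receives at most $K-|C|$ further items from outside $C$, independently of the other bins. We write $\mathrm{OPT}$ for the maximum profit.

To prove strong NP-hardness, it suffices to show that deciding whether $\mathrm{OPT}$ reaches a given threshold is NP-hard when all numbers are integers bounded by a polynomial in $n$ and $m$.

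## 3 Computational Complexity of the APP

A *vertex cover* of a simple graph $G$ is a set of vertices that contains an endpoint of every edge. Let $\tau(G)$ be the minimum size of such a set. Given $G$ and an integer $t$, deciding whether $\tau(G)\le t$ is NP-complete [6].

**Theorem 1.** *The APP is strongly NP-hard, even if $K=n-1$, all common profits equal $m-1$, and all local profits are $0$ or $1$.*

*Proof.* Let $G=(V,E)$ be a simple graph with $n$ vertices and $m\ge1$ edges. Take the vertices as items and the edges as bins, and set

$$
K:=n-1,\qquad w_j:=m-1,\qquad
v_{je}:=\begin{cases}0, & \text{if } j \text{ is an endpoint of } e,\\ 1, & \text{otherwise.}\end{cases}
$$

Fix any common assortment $C$, and let $u(C)$ be the number of edges with no endpoint in $C$. Bin $e$ has $K-|C|$ free slots, and the items that can earn a profit of one there are the $n-|C\cup e|$ vertices outside $C\cup e$. If $e$ has an endpoint in $C$, there are enough of them to fill the free slots. Otherwise, there is exactly one too few. Hence, the best profit attainable with $C$ is

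$$
(m-1)|C|+m\,(K-|C|)-u(C)\;=\;mK-\bigl(|C|+u(C)\bigr).
$$

Adding one endpoint of each uncovered edge to $C$ gives a vertex cover, so $|C|+u(C)\ge\tau(G)$. Equality holds when $C$ is a minimum vertex cover. This choice is feasible because any $n-1$ vertices cover all edges, so that $\tau(G)\le K$. Therefore,

$$
\mathrm{OPT}=mK-\tau(G).
$$

Thus, $\tau(G)\le t$ if and only if $\mathrm{OPT}\ge mK-t$. We may assume $0\le t\le n-1$, so all numbers are integers between $0$ and $mn$, and the instance is constructed in polynomial time. □

The following two remarks are not needed for the proof.

*Remark 1.* The verbal description of the APP in [2] awards local profits only to items that are missing from at least one bin, whereas the integer program does not impose this condition. Theorem 1 holds under both readings. To see this, delete all isolated vertices of $G$ beforehand, which does not change $\tau(G)$. The optimal packing in the proof places a vertex $j\notin C$ only in bins where it earns one. Hence, $j$ is missing from the bins of its incident edges, and this packing also satisfies the stricter condition.

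*Remark 2.* The link to facility location mentioned in Section 1.1 is as follows. Let $K=n-1$, and let $D\neq\emptyset$ be the set of items outside the common assortment. It is optimal for each bin to take all items of $D$ except a least profitable one, which gives the total profit

$$
\sum_j w_j-\sum_{j\in D}\Bigl(w_j-\sum_k v_{jk}\Bigr)-\sum_k\min_{j\in D}v_{jk}.
$$

Maximizing this expression is a facility location problem with opening costs $w_j-\sum_k v_{jk}$ and connection costs $v_{jk}$. A proof along these lines must still import the hardness of facility location, which takes a reduction of its own. The count in the proof of Theorem 1 replaces both steps.

## 4 Conclusion

We have proved that the APP is strongly NP-hard by turning any graph $G$ with at least one edge into an instance with optimum profit $m(n-1)-\tau(G)$. The capacity $K=n-1$ is the largest one for which this is possible in the following sense: if $K\ge n$, the capacity constraints are redundant, and $\mathrm{OPT}=\sum_j\max\{w_j,\sum_k v_{jk}\}$ is computable in polynomial time. Requiring each store to leave out a single product already makes the problem hard.
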